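# Tight Deterministic Bounds for Bulk Allocation on Every Metric Network: The Network Caterer's Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to supply many sites with a divisible resource when demand is revealed over an unlimited number of stages and only a lower bound $\ell$ on its total is known. A unit costs $1$ in advance and $\alpha\ge1$ later. Each later shipment pays a fixed charge equal to its length in a finite metric space. For every such network, we show that the optimal deterministic competitive ratio is
$$\alpha+\Theta\!\left(\min\left\{\frac{\gamma}{\sqrt\ell},\ \frac{\gamma^2}{(\alpha-1)\ell}\right\}\right),$$
where $\gamma$ is a majorizing measure functional of the network and the implied constants are universal. On a line, randomization against an oblivious adversary improves the second term by an unbounded factor. The same functional governs distributed counting. On every fixed network with $n$ sites, the optimal communication cost of a deterministic, event-driven $(M,W)$-controller is $\Theta(\gamma^2\log(M/W))$ whenever $W\ge n$ and $M\ge4W$.

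## 1 INTRODUCTION

A decision maker who stockpiles supplies faces two kinds of loss. Unused supplies are wasted, and supplies that arrive late carry a fixed charge. The *Caterer's problem* of Kodialam [1] isolates this conflict for one site and one stage, with no distributional information about demand. That paper closes by proposing the study of demand revealed over several stages.

In the motivating applications there are also many sites. Test kits are held in national, regional and local stores, and can be moved between them. The decision maker must then choose where to hold stock, how many layers of storage to use, and when to move stock sideways. Classical multi-echelon lot sizing assumes that demand rates are known [2]. Recent work on adversarial demand treats a single hub with unknown supply and leaves hierarchical networks open [3].

A related question has a long history in distributed computing. The *controller* of Afek, Awerbuch, Plotkin and Saks [4] distributes $M$ permits among $N$ processors while wasting at most $W$ of them. The best known general message bound is $O(N\log^2N\log\frac{M}{W+1})$. Emek and Korman [5] proved a lower bound of $\Omega(N\log\frac{M}{W+1})$. For $W$ proportional to $M$, they also transferred lower bounds from online labeling, a problem later shown to have deterministic cost $\Theta(\log^2N)$ per insertion [6]. We know of no earlier bound that is tight for each individual network.

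### 1.1 Network Caterer's Problem

A caterer has one kitchen and must serve guests at $n$ sites. At least $\ell$ guests will come, but their number, locations and order of arrival are unknown. Plates prepared in advance cost one dollar and can be placed anywhere. Later plates cost $\alpha$ dollars and start in the kitchen. Once guests begin to arrive, moving any number of plates from $u$ to $v$ costs $d(u,v)$ dollars.

*Remarks.*

1. With one site at distance $b$ and a single stage, this is the problem of [1] for $\alpha\ge1$ and no upper bound on demand.
2. Symmetric positive fixed charges can be assumed to form a metric, because a shipment may follow a cheapest route.

### 1.2 Deterministic and Randomized Competitive Algorithms

Our main result, Theorem 2.1, shows that one number $\gamma^2$ determines the optimal deterministic performance up to a universal constant factor. It acts as the fixed charge of the whole network.

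| Network | $\gamma^2$ |
|---|---|
| One site at distance $b$ | $b$ |
| Star with legs $b_1,\dots,b_n$ | $b_1+\dots+b_n$ |
| Square grid, unit spacing | $\Theta(n)$ |
| Line, unit spacing | $\Theta(n\log^2n)$ |

The algorithm uses one fixed tree of buffers and never moves stock between branches. The lower bound allows arbitrary shipments, so this extra freedom is worth at most a constant factor to a deterministic caterer.

Randomization can be worth more. On the line it replaces $n\log^2n$ by at most $O(n\log^{3/2}n)$.

### 1.3 Solution Technique

The functional $\gamma$ comes from probability theory. It is the majorizing measure integral that controls random processes satisfying $\mathbb E|Z_u-Z_v|^2\le d(u,v)$ [7, 8]. On the line it characterizes the almost sure convergence of orthogonal series [9]. We use the chaining idea from this literature, but none of its theorems.

The lower bound is the main difficulty. The adversary must keep nested regions short of stock at all scales at once, and cannot afford to lose a constant factor at each scale. Dietz and Zhang [10] and Bulánek, Koucký and Saks [6] developed such adversaries for online labeling in an array. We borrow three of their ideas: nested regions, protective margins, and the deferral of moves that are not yet needed.

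Their constructions depend on the geometry of intervals. We replace them with a weighted family of balls and an induction that cuts the network along spheres. This works in every finite metric space. It needs only superadditivity of the stock, and so it also applies to communication protocols.

## 2 PROBLEM DEFINITION

Let $V$ be a set of $n\ge1$ sites, let $o$ be the kitchen, and let $d$ be a metric on $V\cup\{o\}$. Fix $\ell>0$ and $\alpha\ge1$. Plates are divisible.

The caterer first prepares $X_0$ plates and places them in $V\cup\{o\}$ with no shipping charge. In each stage a *request* for some quantity $q>0$ at some site $v$ is revealed. The caterer may prepare more plates at $o$ and make finitely many shipments, after which $q$ plates at $v$ are consumed. Stocks are never negative. If $X$ plates are prepared in all and the shipments have total length $S$, the total cost is
$$TC=X_0+\alpha(X-X_0)+S.$$

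An input is any finite sequence of requests with total demand $y\ge\ell$, and the caterer is not told when it ends. A caterer who knows the input pays exactly $y$. The competitive ratio of an algorithm is therefore the supremum of $TC/y$ over inputs. We write $\lambda_d$ for its infimum over deterministic algorithms. We define $\lambda_r$ in the same way for randomized algorithms, using $\mathbb E[TC]$ and an oblivious adversary.

Let $B(v,r)$ denote a closed ball in $V\cup\{o\}$. We extend every probability measure $\mu$ on $V$ by setting $\mu(o)=\infty$, and define
$$I_\mu(v)=\int_0^{d(v,o)}\frac{dr}{2\sqrt{r\,\mu(B(v,r))}},\qquad \gamma=\min_\mu\max_{v\in V}I_\mu(v).\tag{1}$$
The map $\mu\mapsto I_\mu(v)$ is convex and continuous with values in $(0,\infty]$. It is infinite exactly when $\mu(v)=0$. Thus (1) is a convex program whose minimizers have full support. Since $I_\mu(v)\ge\sqrt{d(v,o)}$,
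$$\Delta:=\max_{v\in V}d(v,o)\le\gamma^2.$$

Finally, let
$$\Phi(\Gamma)=\min\left\{\sqrt{\Gamma/\ell},\ \frac{\Gamma}{(\alpha-1)\ell}\right\},$$
where the second entry is infinite if $\alpha=1$.

**THEOREM 2.1.** *For every finite metric network, every $\ell>0$ and every $\alpha\ge1$,*
$$2^{-31}\,\Phi(\gamma^2)\ \le\ \lambda_d-\alpha\ \le\ 1440\,\Phi(\gamma^2).$$

The upper bound is proved in Section 3 and the lower bound in Section 5. We first verify the table of Section 1.2.

- **Star.** With the kitchen at the center, $I_\mu(v)=\sqrt{b_v/\mu(v)}$. The best $\mu$ is proportional to $b_v$, so $\gamma^2=\sum_v b_v$.
- **Grid.** With the kitchen at a corner, uniform $\mu$ gives $\mu(B(v,r))=\Omega((1+r)^2/n)$ and $I_\mu(v)=O(\sqrt n)$. Conversely, every $\mu$ has a site with $\mu(v)\le1/n$, and there $I_\mu(v)\ge\sqrt n$.
- **Line.** Let $V=\{1,\dots,n\}$ and $o=0$, with $n\ge2$. Uniform $\mu$ gives $I_\mu(v)\le\sqrt n\,(1+\frac12\ln n)$. For any $\mu$ and $r<n/2$, the average of $\mu(B(v,r))$ over $v>n/2$ is at most $(4r+2)/n$. By Jensen's inequality, the average of $I_\mu(v)$ over these sites is $\Omega(\sqrt n\log n)$.

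## 3 DETERMINISTIC COMPETITIVE ALGORITHM

We first separate the size of the stockpile from the rule for moving it. A *$(W,\Gamma)$-policy* starts with at most $W$ plates in place. On every request sequence of total demand $y$, it draws at most $y$ further plates from the kitchen and has expected shipping cost at most $\Gamma y/W$.

**LEMMA 3.1.** *If a $(W,\Gamma)$-policy exists for every $W>0$, then some algorithm has competitive ratio at most $\alpha+2\Phi(\Gamma)$. The algorithm is deterministic if the policies are.*

**PROOF.** Take $W=\max\{(\alpha-1)\ell,\sqrt{\Gamma\ell}\}$, so that $\Gamma/W=\Phi(\Gamma)$. Run the policy with $\ell$ extra plates prepared in advance at the kitchen. The expected cost is at most $W+\ell+\alpha(y-\ell)+\Gamma y/W$. The ratio is therefore at most
$$\alpha+\frac{W-(\alpha-1)\ell}{\ell}+\frac\Gamma W.$$
The middle term is either zero or at most $\sqrt{\Gamma/\ell}=\Gamma/W$. $\square$

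Our policy uses a tree rooted at the kitchen. Every other node $u$ is located at a site and has a batch size $Q_u$. It also has a number $b_u$ that bounds the distance to its parent. Each site sends its requests to a leaf located there.

Node $u$ starts with $Q_u$ plates. When it is asked for more than it holds, it orders from its parent exactly enough to meet the request and return to $Q_u$ plates.

Every order of $u$ exceeds $Q_u$, and its orders add up to at most the requests it has received. By induction from the leaves, the kitchen supplies at most $y$ plates, and the shipping cost is at most
$$y\cdot\max_{v\in V}\sum_{u\text{ on the path of }v}\frac{b_u}{Q_u}.\tag{2}$$
Here nodes with $b_u=0$ contribute zero. If requests are integers, node $u$ can hold $\lfloor Q_u\rfloor$ plates and (2) remains valid.

**THEOREM 3.2.** *For every $W>0$ there is such a tree with $\sum_uQ_u\le W$ and $\sum b_u/Q_u\le720\gamma^2/W$ along every path. In particular, there is a deterministic $(W,720\gamma^2)$-policy.*

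**PROOF.** Let $\mu$ attain the minimum in (1). For $j\ge0$ put
$$\rho_j(v)=\min\{r\ge0:\mu(B(v,r))\ge16^{1-j}\}.$$
These functions are 1-Lipschitz in $v$ and nonincreasing in $j$. We have $\rho_0(v)=d(v,o)$, and $\rho_J\equiv0$ for some $J\ge1$.

If $r<\rho_j(v)$, then $4^j<4/\sqrt{\mu(B(v,r))}$. Summing this geometric series and integrating against $dr/(2\sqrt r)$ gives
$$\sigma(v):=\sum_{j=0}^J4^j\sqrt{\rho_j(v)}\le\tfrac{16}3I_\mu(v)\le6\gamma.\tag{3}$$

*The tree.* For each $j$, scan the points in increasing order of $\rho_j$, starting with $o$. A point $v$ becomes a *hub of level $j$* unless an earlier hub of that level lies within distance $4\rho_j(v)$. Let $\pi_j(v)$ be $v$ if $v$ is a hub, and such an earlier hub otherwise. The only hub of level $0$ is $o$, and every point is a hub of level $J$.

The nonroot nodes are the pairs $(j,h)$ with $h\ne o$ a hub of level $j$. The parent of $(j,h)$ is $(j-1,\pi_{j-1}(h))$, or the root if $\pi_{j-1}(h)=o$. Site $v$ uses the leaf $(J,v)$, and we delete nodes that lie on the path of no site. Set
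$$b_{(j,h)}=4\rho_{j-1}(h),\qquad Q_{(j,h)}=\beta\,4^{-j}\sqrt{b_{(j,h)}},\qquad\beta=\frac W{6\gamma}.$$

*Total stock.* Fix $j$. The balls $B_h=B(h,\rho_j(h))$ around the hubs $h\neq o$ are disjoint, avoid $o$, and have measure at least $16^{1-j}$.

Every $z\in B_h$ satisfies $\rho_j(z)\ge\frac34\rho_j(h)$. Otherwise $\pi_j(z)$ would be an earlier hub within distance $\rho_j(h)+4\rho_j(z)<4\rho_j(h)$ of $h$. Hence
$$\rho_{j-1}(h)\le\rho_{j-1}(z)+\rho_j(h)\le4\rho_{j-1}(z).$$
Using $4^{-j}\le4^{j-2}\mu(B_h)$, we obtain
$$Q_{(j,h)}\le\beta\sum_{z\in B_h}\mu(z)\,4^{j-1}\sqrt{\rho_{j-1}(z)}.$$
Summing over $h$ and $j$ and applying (3) gives $\sum_uQ_u\le6\beta\gamma=W$.

*Cost of a path.* Fix a site $v$. Put $h_J=v$, $h_{j-1}=\pi_{j-1}(h_j)$ and $b_j=4\rho_{j-1}(h_j)$. Let $D_j=\sum_{i>j}b_i$, which is at least $d(v,h_j)$. The Lipschitz property gives
$$D_{j-1}=D_j+b_j\le5D_j+4\rho_{j-1}(v).$$
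Since $D_J=0$, the sum $T=\sum_{j<J}4^j\sqrt{D_j}$ satisfies $T\le\frac{\sqrt5}4T+2\sigma(v)$. Thus $T\le30\gamma$, and along the path of $v$,
$$\sum_u\frac{b_u}{Q_u}=\frac1\beta\sum_{j=1}^J4^j\sqrt{b_j}\le\frac{4T}\beta\le\frac{720\gamma^2}W.\qquad\square$$

Lemma 3.1 and Theorem 3.2 prove the upper bound in Theorem 2.1. For later use, we note that the tree also satisfies
$$\sum_ub_u\le\frac{720\gamma^2}{W}\sum_uQ_u\le720\gamma^2.\tag{4}$$

## 4 RANDOMIZED COMPETITIVE ALGORITHM

We now show that the deterministic bound can be beaten on the line. The method adapts the history-independent random splitting that Bender et al. [11] used for online labeling.

**THEOREM 4.1.** *On the line with $n=2^h$ sites, $h\ge1$, we have $\lambda_r\le\alpha+2\Phi(15nh^{3/2})$.*

**PROOF.** By Lemma 3.1, it is enough to give a $(W,15nh^{3/2})$-policy.

Let $\delta=1/(4\sqrt h)$ and $K(s)=[(\frac12-\delta)s,(\frac12+\delta)s]$. For a dyadic block $U$ of sites, define a distribution $\nu_U(s)$ on placements of $s$ plates. A single site receives all the plates. A larger block gives a uniformly random amount in $K(s)$ to one half and the rest to the other, and then recurses independently in the two halves. Any rearrangement inside $U$ costs at most $2|U|$, using one sweep to collect and one to distribute.

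The policy keeps the placement distributed as $\nu_V(s)$, where $s\in(W/2,W]$ depends only on the requests. Initially $s=W$. Consider a request for $q$ plates at $v$.

If $s-q\le W/2$, serve the request and rebuild the whole line from the kitchen with a fresh sample of $\nu_V(W)$. This costs at most $2n$ and happens at most $2y/W$ times. The kitchen only replaces plates that have been consumed.

Otherwise apply the following procedure to $U=V$. It acts on a block $U\ni v$ holding $s>q$ plates. If $U=\{v\}$, it serves the request. If not, let $U'$ be the half containing $v$, and let $s'$ be its stock.

- If $s'-q\in K(s-q)$, apply the procedure to $U'$.
- Otherwise rebuild $U$ and serve the request. Draw the new stock of $U'$ from the density proportional to
$$\frac{\mathbf 1_{K(s-q)}}{2\delta(s-q)}-\frac{\mathbf 1_{K(s-q)\cap(K(s)-q)}}{2\delta s}.$$
Give the remaining plates to the other half, and sample the two halves afresh.

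The subtracted term is the density of $s'-q$ in the first case. The two cases together therefore make the new stock of $U'$ uniform on $K(s-q)$. By induction on $|U|$, the procedure turns $\nu_U(s)$ into $\nu_U(s-q)$.

The second case requires $s'<(\frac12-\delta)s+(\frac12+\delta)q$. Given $s$, this has probability at most $q/(2\delta s)$.

Let $s_k$ be the stock, before the request, of the block of size $n2^{-k}$ containing $v$. It equals $2^{-k}s_0$ times $k$ independent factors $1+\xi$, with $\xi$ uniform on $[-2\delta,2\delta]$. By symmetry,
$$\mathbb E\frac1{1+\xi}=\mathbb E\frac1{1-\xi^2}\le\Big(1-\frac1{4h}\Big)^{-1}.$$
Hence $\mathbb E[1/s_k]\le\frac43\cdot2^k\cdot\frac2W$ for $k\le h$. The expected cost of the procedure is at most
$$\sum_{k<h}2n2^{-k}\,\frac q{2\delta}\,\mathbb E\frac1{s_k}\le\frac{32}3\,\frac{nh^{3/2}q}W.$$
Adding the $4ny/W$ spent on rebuilding from the kitchen completes the proof. $\square$

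Together with Theorem 2.1, this shows that on these lines $\lambda_d-\alpha$ exceeds $\lambda_r-\alpha$ by a factor $\Omega(\log^{1/4}n)$, for all $\alpha\ge1$ and $\ell>0$.

## 5 LOWER BOUNDS ON THE COMPETITIVE RATIO

We prove the lower bound in an abstract setting. A *reserve system* is a deterministic process that receives requests of a fixed size $\eta>0$ at sites of $V$. Each request incurs a *charge* $L\ge0$. In each state, every set $A\subseteq V$ has a *reserve* $f(A)\in[0,\infty)$, and two rules hold.

- **(R1)** If $A$ and $A'$ are disjoint, then $f(A)+f(A')\le f(A\cup A')$.
- **(R2)** If a request at $v$ has charge $L$ and $B(v,L)\subseteq A\subseteq V$, then the request lowers $f(A)$ by at least $\eta$.

While an adversary plays, $\tau$ denotes the demand it has issued so far and $C$ denotes the sum of the charges.

**THEOREM 5.1.** *Let $\eta\le W/n$ and $p=2^{-30}\gamma^2/W$. From any state of a reserve system with $f(V)\le W$, the adversary can issue a finite nonempty sequence of requests, called a round, such that $C\ge p\tau-\Delta$ after every request and $C\ge p\tau$ after the last one.*

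The proof occupies the next two subsections.

### 5.1 Choosing a Family of Balls

We start from a measure that treats all sites equally. Such balanced measures go back to Fernique; see [12].

**LEMMA 5.2.** *There are a probability measure $\mu$ of full support on $V$ and a finite number $g\ge\gamma$ such that $I_\mu(v)=g$ for all $v\in V$.*

**PROOF.** The function $\psi_\mu(v)=1/I_\mu(v)$ is continuous in $\mu$ and vanishes exactly when $\mu(v)=0$. Let $\bar\psi_\mu$ be its unweighted average over $V$. Put $\phi_\mu(v)=\max\{\bar\psi_\mu-\psi_\mu(v),0\}$ and $Z_\mu=\sum_v\phi_\mu(v)$.

By Brouwer's theorem, the map $\mu\mapsto(\mu+\phi_\mu)/(1+Z_\mu)$ has a fixed point, where $Z_\mu\,\mu=\phi_\mu$. A site maximizing $\psi_\mu$ has $\mu(v)>0$ and $\phi_\mu(v)=0$. Hence $Z_\mu=0$, and $\psi_\mu$ is a positive constant. Its reciprocal $g$ is at least $\gamma$ by (1). $\square$

Fix this $\mu$ and $g$. We next select weighted balls whose total weight is of order $g$, but which are not too concentrated near any one of them.

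**LEMMA 5.3.** *There is a finite family $\mathcal F$ of pairs $(x,r)$ with positive weights $u(x,r)$, where $x\in V$ and $r<d(x,o)$ is an integer power of $4$, such that the total weight is at least $3g/16$ and every $(x,r)\in\mathcal F$ satisfies*
$$\sum_{\substack{(z,s)\in\mathcal F\\ s\le r,\ d(x,z)\le2r}}\frac sr\,u(z,s)\le32\sqrt{r\,\mu(B(x,r/4))},\qquad \sqrt{r\,\mu(B(x,r/4))}\ge\frac g{512n}.\tag{5}$$

**PROOF.** In this proof, $r$ and $s$ range over the integer powers of $4$. Let $a(x,r)=\sqrt{r/\mu(B(x,r))}$, which is zero when $r\ge d(x,o)$. Splitting the integral in (1) into the intervals $[r,4r]$ gives $g\le\sum_ra(x,r)<\infty$.

Call $(x,r)$ *regular* if
$$4r<d(x,o)\quad\text{and}\quad\mu(B(x,4r))\le64\,\mu(B(x,r/4)).$$
A pair that is not regular has $a(x,4r)\le\frac12a(x,r/4)$. So, for each $x$, the regular pairs carry at least half of the sum $\sum_ra(x,4r)$.

Define $u(x,r)=\mu(x)\,a(x,4r)$. The regular pairs have total weight at least $g/2$. Let $r_0=g^2/(256n)$. The pairs with $r<r_0$ have total weight at most
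$$\sum_x\sum_{r<r_0}2\sqrt{r\mu(x)}\le4\sqrt{r_0n}=g/4.$$
Call the regular pairs with $r\ge r_0$ *candidates*. There are finitely many, and their total weight is at least $g/4$. Each satisfies the second inequality in (5), because $g=I_\mu(x)\ge\sqrt{(r/4)/\mu(B(x,r/4))}$.

Scan the candidates in increasing order of radius. Keep $(x,r)$ if
$$\Lambda(x,r):=\sum_{\substack{(z,s)\text{ kept}\\ s<r,\ d(x,z)\le2r}}\frac sr\,u(z,s)\le16\sqrt{r\,\mu(B(x,r/4))},$$
and let $\mathcal F$ be the family of kept pairs.

If $d(x,z)\le2r$, then $B(z,4r)\supseteq B(x,2r)$. The terms with $s=r$ in (5) therefore sum to at most $2\sqrt{r\mu(B(x,2r))}$. By regularity, this is at most $16\sqrt{r\mu(B(x,r/4))}$. This proves the first inequality in (5).

A discarded candidate has $\Lambda(x,r)>2\sqrt{r\mu(B(x,4r))}$, again by regularity. Consequently
$$u(x,r)<\frac{\mu(x)\,\Lambda(x,r)}{\mu(B(x,4r))}.$$
Sum this over the discarded candidates. The coefficient of a kept weight $u(z,s)$ is at most
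$$\sum_{r>s}\frac sr\sum_{x\in V\cap B(z,2r)}\frac{\mu(x)}{\mu(B(x,4r))}\le\sum_{r>s}\frac sr=\frac13.$$
So the discarded weight is at most a third of the kept weight. The kept weight is therefore at least $\frac34\cdot\frac g4$. $\square$

### 5.2 The Adversary

Fix $W$ and $\eta\le W/n$. We rescale by setting
$$\theta=2^{15}W/g,\qquad m=\theta^2\mu,\qquad w=2^{-11}\theta\,u.$$
For $(x,r)\in\mathcal F$, let $\kappa(x,r)=\frac14\sqrt{r\,m(B(x,r/4))}$. Lemma 5.3 now gives
$$w(\mathcal F)\ge3W,\qquad\sum_{\substack{(z,s)\in\mathcal F\\ s\le r,\ d(x,z)\le2r}}\frac sr\,w(z,s)\le\frac{\kappa(x,r)}{16},\qquad\kappa(x,r)\ge\eta.\tag{6}$$

A *region* is a pair $(A,\mathcal G)$, where $A\subseteq V$ is nonempty, $\mathcal G\subseteq\mathcal F$, and $B(z,s)\subseteq A$ for all $(z,s)\in\mathcal G$. For a real number $p$, the region is *$p$-short* in a given state if
$$w(\mathcal G)-f(A)\ge p\,m(A).$$
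A request at $v$ with charge $L$ is *within* $(x,t)$ if $d(x,v)+L\le t$. For $t<d(x,o)$, rule (R2) shows that such a request lowers $f(B(x,t))$ by at least $\eta$.

The next lemma says that a $p$-short region can be made to pay $p$ per unit of demand. It pays separately for any distance by which its last request reaches outside a chosen ball.

**LEMMA 5.4.** *Suppose that $(A,\mathcal G)$ is $p$-short. Then there is a pair $(x,r)$, either in $\mathcal G$ or of the form $(x,0)$ with $x\in A$, and the adversary can issue a finite nonempty sequence of requests with the following properties.*

1. *Every request except the last is within $(x,r)$, and after it $C\ge p\tau-r$.*
2. *For some $e\ge0$, the last request is within $(x,r+e)$, and after it $C\ge p\tau+e$.*

**PROOF.** We use induction on $|\mathcal G|$, for all $p$ and all states at once. If $p\le0$, issue one request at any $x\in A$ and take $r=0$ and $e=L$.

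Assume $p>0$, which forces $\mathcal G\ne\emptyset$. Let $(x,r)$ have the largest radius in $\mathcal G$. Write $\kappa=\kappa(x,r)$ and $m_0=m(B(x,r/4))$.

*Cutting along a sphere.* For $t\in[r/2,r)$, let $T_t=B(x,t)\subseteq A$ and
$$\mathcal G_t^{\rm in}=\{(z,s)\in\mathcal G:d(x,z)+s\le t\},\qquad \mathcal G_t^{\rm out}=\{(z,s)\in\mathcal G:d(x,z)-s>t\}.$$
The other members of $\mathcal G$ are *cut*, and $c(t)$ denotes their total weight $w$. The pair $(x,r)$ is always cut, so both subfamilies are smaller than $\mathcal G$.

If $(A\setminus T_t,\mathcal G_t^{\rm out})$ is a $p$-short region for some $t$, the induction hypothesis finishes the proof. Otherwise, for every $t$,
$$w(\mathcal G_t^{\rm out})-f(A\setminus T_t)\le p\,m(A\setminus T_t).$$
This also holds when $A\setminus T_t$ is empty, since both sides vanish. Subtracting it from the hypothesis and using (R1), we find that in the starting state
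$$w(\mathcal G_t^{\rm in})-f(T_t)\ge p\,m(T_t)-c(t).\tag{7}$$

A pair $(z,s)$ is cut only if $d(x,z)\le2r$, and only for $t$ in an interval of length $2s$. By (6),
$$\int_{r/2}^rc(t)\,dt\le r\kappa/8.$$
Call $t\in[r/2,r)$ *good* if $c(t)\le\kappa$, and *bad* otherwise. The bad radii have total length at most $r/8$. The good radii form a finite union of intervals that are closed on the left.

Suppose that $t$ is good and that all requests so far are within $(x,t)$. Then $f(T_t)$ has fallen by at least $\tau$, and (7) gives
$$(T_t,\mathcal G_t^{\rm in})\ \text{ is }\ \begin{cases}(p-\kappa/m_0)\text{-short}&\text{in all cases},\\ p\text{-short}&\text{if }\tau\ge\kappa.\end{cases}\tag{8}$$

*The strategy.* The adversary maintains a good radius $t$, initially the smallest one. It repeatedly applies the induction hypothesis to $(T_t,\mathcal G_t^{\rm in})$, and we call each application a *subround*.

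- While $\tau<\kappa$, subrounds use the parameter $p-\kappa/m_0$. Afterwards they use $p$.
- If a subround is unfinished when $\tau$ first reaches or exceeds $\kappa$, it is abandoned and $t$ is unchanged.
- When a subround finishes with the number $e'$, the radius $t$ is replaced by the smallest good radius that is at least $t+e'$. If there is none, the adversary stops.

The pair $(x',r')$ of a subround satisfies $d(x,x')+r'\le t<r$. In particular $r'\le r/4$, because nonzero radii are powers of $4$. The requests of the subround are within $(x,t)$, except that its last request is within $(x,t+e')$. Hence (8) applies at the start of every subround.

Until the adversary stops, each request is within $(x,r)$ and lowers $f(B(x,r))$ by at least $\eta$. So it stops after finitely many requests.

*The accounting.* At most $\kappa+\eta\le2\kappa$ units of demand are issued under the smaller parameter. Compared with $p\tau$, this loses at most $2\kappa^2/m_0=r/8$. By property 1, the abandoned subround loses at most a further $r/4$.

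Let $E$ be the sum of the numbers $e'$ of the finished subrounds. Between subrounds, and at the end,
$$C\ge p\tau+E-3r/8.\tag{9}$$
During a subround, at most another $r/4$ is missing. This proves property 1.

Finally, let $t^*=\max\{t+e',r\}$ for the last subround, and put $e=t^*-r$. The last request is within $(x,r+e)$. The interval $[r/2,t^*)$ is covered by the bad radii and the intervals $[t,t+e')$ of the finished subrounds. Thus
$$r/2+e\le r/8+E.$$
Together with (9), this gives $C\ge p\tau+e$. $\square$

**PROOF OF THEOREM 5.1.** We have $p\,m(V)=W\gamma^2/g^2\le W$, while (6) gives $w(\mathcal F)-f(V)\ge2W$. So $(V,\mathcal F)$ is $p$-short. Apply Lemma 5.4 and note that $r\le\Delta$. $\square$

### 5.3 Lower Bound for the Caterer

**THEOREM 5.5.** *If $\lambda>1$ and a deterministic algorithm satisfies $TC\le\lambda y$ on every input, then*
$$(\lambda-1)(\lambda-\alpha)\,\ell\ge2^{-30}\gamma^2.$$

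**PROOF.** Let $W=(\lambda-1)\ell$. The adversary first requests $\ell$ plates at one site. All later requests have size $\eta=W/n$.

The input may end after any stage. In particular, $X_0\le\lambda\ell$. Write $Z=X-y$ for the unused stock. Substituting in $TC\le\lambda y$ shows that after every stage
$$\alpha Z+S\le\alpha W+(\lambda-\alpha)(y-\ell).\tag{10}$$

We turn the algorithm into a reserve system by keeping a ledger. After the first stage, the ledger records the true stock at every point. Each later shipment is marked *pending*.

After a request at $v$ has been served, consider the component of $v$ in the undirected multigraph of pending shipments. Let the charge $L$ be the total length of the shipments in this component. Unmark those shipments, and reset the ledger to the true stock at every point of the component. Let $f(A)$ be the total ledger stock in $A$.

Between stages, the true stock at a point equals its ledger stock plus the net inflow of pending shipments. At $o$ we must also add the plates prepared since its last reset. Summing over all points gives $f(V)\le Z$.

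Rule (R1) holds with equality. For (R2), the component lies in $B(v,L)$. If it avoids $o$, its shipments cancel within it, so its ledger total falls by exactly $\eta$. Nothing else in the ledger changes. Each shipment is charged at most once, so the sum of all charges is at most $S$.

Now suppose that $\lambda-\alpha<p=2^{-30}\gamma^2/W$. After the first stage, (10) gives $f(V)\le W$. The adversary plays rounds from Theorem 5.1 one after another. At the end of each round $S\ge p(y-\ell)$, so
$$\alpha Z\le\alpha W-\big(p-(\lambda-\alpha)\big)(y-\ell).$$
Thus $f(V)\le Z\le W$, and another round can begin. Every round increases $y$ by at least $\eta$. Eventually $Z$ is negative, which is a contradiction. $\square$

To finish the proof of Theorem 2.1, take any $\lambda>\lambda_d$. If $\lambda-\alpha\ge\gamma/\sqrt\ell$, then $\lambda-\alpha\ge\Phi(\gamma^2)$. Otherwise
$$(\lambda-1)\ell\le2\max\{(\alpha-1)\ell,\ \gamma\sqrt\ell\},$$
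and Theorem 5.5 gives $\lambda-\alpha\ge2^{-31}\Phi(\gamma^2)$.

## 6 TIGHT BOUNDS FOR DISTRIBUTED COUNTING

Consider a fixed connected graph on $V\cup\{o\}$ with positive edge lengths and shortest-path metric $d$. Sending a message of any size across an edge costs the length of that edge. Unit requests arrive one at a time at any node, including $o$.

Protocols are deterministic and may depend on the graph. They are *event-driven*: a node acts only on receiving a request or a message. Each request causes finitely many messages, which are delivered in the order sent and before the next request. The cost of a protocol is its worst-case total message cost.

### 6.1 Controllers

An *$(M,W)$-controller* grants or rejects each request. It must grant the first $M-W$ requests, and may grant at most $M$ in total.

**THEOREM 6.1.** *On every such graph, for integers $W\ge n$ and $M\ge4W$, the optimal cost of an $(M,W)$-controller is $\Theta(\gamma^2\log(M/W))$, with universal constants.*

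**PROOF.** Let $R$ be $M$ minus the number of requests granted so far.

*Upper bound.* Work in phases while $R>W$. Each phase starts with all $R$ permits at $o$ and fills the tree of Theorem 3.2, built for stock $R/2$. It runs the tree until $o$ cannot meet an order or a local request, and then collects the remaining permits. The pending request passes to the next phase.

By (2) and (4), a phase costs $O(\gamma^2)$. It can end only after more than $R/2$ requests have arrived, so it leaves at most $\lceil R/2\rceil$ permits. Once $R\le W$, a broadcast along the tree tells all nodes to reject.

*Lower bound.* For $A\subseteq V\cup\{o\}$, let $f(A)\le R$ be the largest number of further requests in $A$ that can all be granted with no message leaving $A$.

Such sequences for disjoint sets can be run one after the other, which gives (R1). Let the charge of a granted request be the cost of its messages. Those messages stay in $B(v,L)$, which gives (R2). Assign charge $\Delta$ to a rejected request, so that (R2) is vacuous for it.

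Suppose that $R\ge4W$. The next $\lfloor R/2\rfloor+1$ requests must be granted, and they leave at least $R/4$ permits. The adversary can use these requests in either of two ways.

- It can play consecutive rounds of Theorem 5.1 with stock bound $R$ and $\eta=1$, stopping when the requests run out. This costs the protocol at least $2^{-31}\gamma^2-\Delta$.
- It can consider the disjoint balls of radius $\Delta/3$ around $o$ and a farthest site. One of them has reserve at most $R/2$. Placing all the requests at its center costs the protocol at least $\Delta/3$.

The better choice costs at least $2^{-33}\gamma^2$. This can be repeated $\lfloor\log_4(M/W)\rfloor$ times. $\square$

On a path with unit edges, the optimal cost is therefore $\Theta(n\log^2n\log(M/W))$. In this model and range, the classical controller bound is tight even for a known, fixed network. On a square grid the factor $\log^2n$ disappears.

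### 6.2 Count Tracking

In *count tracking*, whenever $k$ requests have been processed, node $o$ must hold an estimate in $[k,(1+\varepsilon)k]$. Tight deterministic bounds were known for the star with unit edges [13].

**THEOREM 6.2.** *There is a universal constant $c$ such that, on every such graph, for $0<\varepsilon\le1$ and $N\ge cn^2/\varepsilon$, the optimal cost of tracking $N$ requests is $\Theta\big((\gamma^2/\varepsilon)\log(\varepsilon N)\big)$.*

**PROOF.** For the upper bound, report the first $\lceil1/\varepsilon\rceil$ requests directly, at cost $O(\Delta/\varepsilon)$. Then work in phases. A phase starts with the exact count $k$ and runs the tree of Theorem 3.2 with stock $\varepsilon k$. The estimate is $(1+\varepsilon)k$ plus the amount that $o$ has supplied in the phase, including its own requests. When that amount reaches $k$, collect the exact count and start a new phase. Each phase has $O(k)$ requests, costs $O(\gamma^2/\varepsilon)$, and at least doubles the count.

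For the lower bound, let $f(A)$ be the largest number of further requests in $A\subseteq V$ that cause no message to leave $A$. As before, this defines a reserve system. At count $k$, correctness of the estimate forces $f(V)\le\varepsilon k$.

Issue $k_0=\lceil n/\varepsilon\rceil$ requests, and then play rounds until the count is $N$. A round starting at count $k$ uses the stock bound $\varepsilon k$. If it has $\tau$ requests, it costs at least
$$2^{-30}\,\frac{\gamma^2}{\varepsilon}\cdot\frac\tau k\ \ge\ 2^{-30}\,\frac{\gamma^2}\varepsilon\ln\frac{k+\tau}k,$$
except that the final round may fall short by $\Delta$. The total is at least $2^{-30}(\gamma^2/\varepsilon)\ln(N/k_0)-\gamma^2$. For large enough $c$, this is the stated bound. $\square$

### 6.3 Conclusion

For deterministic algorithms, one majorizing measure functional describes the trade-off between waste and fixed charges on every metric network. It determines $\lambda_d-\alpha$ for the Network Caterer's problem, and the cost of controllers and count tracking in the stated ranges, up to universal constants. We have not tried to optimize those constants.

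We have not determined the optimal randomized ratio. Theorem 4.1 shows that it is not governed by $\gamma$, and finding the right functional is the main question left open. The cases of $\alpha<1$ and of a known upper bound on demand also remain to be treated.

## REFERENCES

[1] Arjun Kodialam. Competitive algorithms for bulk allocation under uncertainty: the Caterer's problem.

[2] Robin Roundy. 1985. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, 31, 11, 1416–1430.

[3] Tzeh Yuan Neoh, Davin Choo, Mengchu Yue, and Milind Tambe. 2026. Online allocation with unknown shared supply. arXiv:2605.07080.

[4] Yehuda Afek, Baruch Awerbuch, Serge Plotkin, and Michael Saks. 1996. Local management of a global resource in a communication network. *Journal of the ACM*, 43, 1, 1–19.

[5] Yuval Emek and Amos Korman. 2011. New bounds for the controller problem. *Distributed Computing*, 24.

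[6] Jan Bulánek, Michal Koucký, and Michael Saks. 2012. Tight lower bounds for the online labeling problem. In *Proceedings of STOC*, 1185–1198.

[7] Michel Talagrand. 1990. Sample boundedness of stochastic processes under increment conditions. *Annals of Probability*, 18, 1, 1–49.

[8] Witold Bednorz. 2006. A theorem on majorizing measures. *Annals of Probability*, 34, 5, 1771–1781.

[9] Witold Bednorz. 2013. The complete characterization of a.s. convergence of orthogonal series. *Annals of Probability*, 41. arXiv:1303.4547.

[10] Paul Dietz and Ju Zhang. 1990. Lower bounds for monotonic list labeling. In *Proceedings of SWAT*.

[11] Michael Bender, Alex Conway, Martín Farach-Colton, Hanna Komlós, William Kuszmaul, and Nicole Wein. 2022. Online list labeling: breaking the $\log^2n$ barrier. In *Proceedings of FOCS*. arXiv:2203.02763.

[12] Sander Borst, Daniel Dadush, Neil Olver, and Makrand Sinha. 2021. Majorizing measures for the optimizer. In *Proceedings of ITCS*. arXiv:2012.13306.

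[13] Ke Yi and Qin Zhang. 2013. Optimal tracking of distributed heavy hitters and quantiles. *Algorithmica*, 65. arXiv:0812.0209.
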